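# The Price of Strict Hierarchy in Static Peer-to-Peer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a strictly hierarchical peer-to-peer (P2P) network, each peer belongs to one level and uploads only to the next level. This paper studies how much download time this restriction costs. The networks are static and may use network coding, node bandwidths are the only bottlenecks, and no peer has more upload than download bandwidth. The paper first shows that any such network can be replaced by a strictly hierarchical one, without dividing any peer, so that every download time at most doubles. The factor 2 is best possible. If the server bandwidth is at least $m\ge1$ times the largest download rate, a factor $1+(3+\ln m)/m$ suffices, whatever the number of peers. The paper then shows that the order $(\log m)/m$ of this loss is optimal in the worst case, even for the average download time of identical peers. For one family of $N$ identical peers, the loss is determined up to a constant factor by $N$ and the number of nonzero digits in its shortest signed binary expansion.

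## I. Introduction

A P2P network distributes a file by adding the upload bandwidths of the receivers to that of the server. Much is known about its limits when any two peers may be connected. Mutualcast attains the best common rate under upload constraints [3], and network coding does not improve this rate [4]. The capacity region for nested streams is also known [5]. For the weighted average download time (WADT) under both upload and download constraints, the best static network is the solution to a convex program, and a water-filling lower bound is empirically very close to it [2]. These solutions let a peer relay different data at different distances from the server.

Xie, van der Schaar and Wesel [1] proposed the strictly hierarchical network as a structure better suited to protocol design. All of its links join consecutive levels, so peer and chunk selection become local tasks. Their guarantees for this structure require dividing peers into sub-peers that sit in different levels. For undivided peers, they give placement heuristics without a guarantee. In their larger experiment, the better heuristic exceeds their lower bound by 21% on average. This leaves a basic question unasked: how much is lost by the *best* strictly hierarchical network of undivided peers?

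The closest earlier results concern the weaker requirement that the network be hierarchical, that is, acyclic. The upper and lower bounds of [1] differ by one peer's upload bandwidth at the server. Beaumont et al. [6] prove a tight ratio of $5/7$ between acyclic and cyclic throughput for single-rate broadcasting with firewalled nodes. Both constructions use links that skip levels. Without such links, bandwidth left unused at one level cannot be spent later, and the number of levels can be arbitrarily large.

This paper shows that the total loss is nevertheless bounded independently of the number of peers. The model is that of [1], [2]: static networks, node bandwidth constraints, and upload bandwidths no larger than download bandwidths. Every peer can keep half of the rate it has in any given network, and no larger fraction can be guaranteed. When the server bandwidth is at least $m$ times every rate, the worst-case slowdown is $1+\Theta((\log m)/m)$ as $m\to\infty$. This holds both peer by peer and for the WADT. The logarithm is caused by strictness, because hierarchical networks lose only $O(1/m)$ on the same examples.

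Section II gives the model. Section III reduces the construction of a network to conditions on single levels. Section IV proves the upper bounds and gives a placement algorithm. Section V constructs the worst-case networks, and Section VI concludes.

## II. Setup and Problem Definition

A server with bandwidth $S$ holds a file of unit size. Peer $i\in\{1,\dots,N\}$ has download bandwidth $d_i$, upload bandwidth $u_i$ with $0\le u_i\le d_i$, and weight $w_i>0$. A *static network* assigns transmission rates to links from the server to peers and between peers. The total rates out of and into each node respect its bandwidths, and every peer is reachable from the server.

The *rate* $r_i>0$ of peer $i$ is the maximum flow from the server to $i$ when the transmission rates are taken as capacities. Peer $i$ cannot finish before time $1/r_i$, and linear network coding achieves all of these times simultaneously [2, Lemma 3]. The WADT is $\sum_i w_i/r_i$.

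**Definition 1. Strictly hierarchical network** [1]: The peers are partitioned into levels $L_1,\dots,L_K$, the server forms $L_0$, and every link goes from some $L_{j-1}$ to $L_j$.

**Definition 2. Conservative network:** The total transmission rate out of each peer is at most the total transmission rate into it.

The analysis in [1] uses conservative networks, while [2] allows all networks. This paper covers both.

**Definition 3. Admissible rates:** A vector $r$ with $0<r_i\le\min(d_i,S)$ is *admissible* if $\sum_i(r_i-u_i)\le S$. It is *strongly admissible* if $\sum_i(r_i-u_i)^+\le S$, where $x^+=\max(x,0)$.

**Lemma 1.** The rates of any static network are admissible. The rates of any conservative network are strongly admissible.

*Proof:* Let $x_i$ and $y_i$ be the total transmission rates into and out of peer $i$. Then $r_i\le\min(x_i,S)$, $x_i\le d_i$, $y_i\le u_i$ and $\sum_i(x_i-y_i)\le S$. Thus $r_i-u_i\le x_i-y_i$. In a conservative network the right side is also nonnegative. Q.E.D.

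**Definition 4. Price of strict hierarchy:** For $m\ge1$, let $\Pi(m)$ be the infimum of the numbers $\mu$ with the following property. For every static network whose rates satisfy $r_i\le S/m$, some strictly hierarchical network with the same server and peers has rates at least $r_i/\mu$.

Let $T$ and $T_{\rm sh}$ be the infima of the WADT over all static networks and over strictly hierarchical networks, respectively. Let $\Pi_W(m)$ be the supremum of $T_{\rm sh}/T$ over all systems with $d_i\le S/m$ for every $i$.

Clearly $\Pi_W(m)\le\Pi(m)$. The condition in $\Pi(1)$ holds for every network.

## III. Building a Network Level by Level

Fix target rates $0<r_i\le d_i$ and a factor $\mu\ge1$. Choose the unit of bandwidth so that $r_i\le1$ for all $i$. For a set $Q$ of peers, write

$$R(Q)=\sum_{i\in Q}r_i,\qquad U(Q)=\sum_{i\in Q}u_i,\qquad E(Q)=R(Q)-U(Q).$$

The construction multiplies all bandwidths by $\mu$, meets the targets in full, and divides by $\mu$ at the end.

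As in [1], each level acts as a virtual server for the next. Counting bandwidth is not enough, because a peer that downloads little has little new information to upload. The last condition in the following definition accounts for this.

**Definition 5. Conversion:** Let $c,c'>0$. A set $L$ of peers *converts $c$ into $c'$* if there are downloads $z_i$ and uploads $v_i$, $i\in L$, such that

$$\sum_{i\in L}z_i\le c,\qquad \sum_{i\in L}v_i=c',$$

$$r_i\le z_i\le\max(r_i,\mu u_i),\qquad 0\le v_i\le\mu u_i,\qquad z_i\ge\frac{v_i}{\max(1,c')}.\tag{1}$$

The conversion is *conservative* if $z_i\ge v_i$ for all $i\in L$.

**Definition 6. Service:** A set $Q$ *can be served from $c$* if it has a partition $L_1,\dots,L_K$ and there are numbers $c_0=c,c_1,\dots,c_{K-1}$ such that $L_j$ converts $c_{j-1}$ into $c_j$ for $j<K$, and $R(L_K)\le c_{K-1}$. The empty set can always be served.

**Lemma 2.** If the set of all peers can be served from $\mu S$, then some strictly hierarchical network has rates at least $r_i/\mu$. This network is conservative if all the conversions are.

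*Proof:* Put $z_i=r_i$ on $L_K$, and let the server have upload $v_s=c_0$. For $i\in L_{j-1}$ and $k\in L_j$, give the link $i\to k$ the transmission rate $z_kv_i/c_{j-1}$. Peer $k$ then receives $z_k\le\mu d_k$, and node $i$ sends at most $v_i$.

Let $a_j=\min(1,c_j)$. Summing the last inequality of (1) over $L_j$ gives $a_j\le c_{j-1}$, so the $a_j$ are nonincreasing. Hence a peer $p\in L_l$ has $r_p\le a_{l-1}\le a_j$ for all $j<l$.

Define a flow to $p$ as follows. For $i\in L_{j-1}$ and $k\in L_j$ with $j<l$, send $r_p(v_i/c_{j-1})(v_k/c_j)$ on $i\to k$. For $i\in L_{l-1}$, send $r_pv_i/c_{l-1}$ on $i\to p$. Flow is conserved at intermediate nodes, and its value is $r_p$. It respects the capacities because $r_p\le z_p$ and

$$\frac{r_pv_k}{c_j}\le\frac{a_jv_k}{c_j}=\frac{v_k}{\max(1,c_j)}\le z_k.$$

Dividing all transmission rates by $\mu$ gives the network. Q.E.D.

**Lemma 3.** Suppose that $R(L)\le c$ and $0<c'\le\mu U(L)$. Let $1\le g\le\max(1,c')$ and $W_g=\sum_{i\in L}\min(\mu u_i,gr_i)$. If

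$$c'\le W_g+g\,(c-R(L)),\tag{2}$$

then $L$ converts $c$ into $c'$. The conversion is conservative if $g=1$.

*Proof:* Let $v_i^0=\min(\mu u_i,gr_i)$. Choose uploads with sum $c'$, taking $v_i\in[0,v_i^0]$ if $c'\le W_g$ and $v_i\in[v_i^0,\mu u_i]$ otherwise. Put $z_i=\max(r_i,v_i/g)$. Then (1) holds and $z_i-r_i=(v_i-v_i^0)^+/g$. Therefore $\sum_i z_i=R(L)+(c'-W_g)^+/g\le c$. Q.E.D.

Write $\Lambda(L)=\sum_{i\in L}(r_i-\mu u_i)^+$. The choices $g=1$ and $g=\max(1,c')$ give two rules.

- **Rule A.** If $R(L)\le c$, then $L$ conservatively converts $c$ into any positive $c'\le\min(\mu U(L),\,c-\Lambda(L))$.
- **Rule B.** If $R(L)\le c-1$, then $L$ converts $c$ into any positive $c'\le\mu U(L)$.

## IV. Bounding the Price of Strict Hierarchy

### A. A Server with Arbitrary Bandwidth

Throughout this subsection $\mu=2$. The first two lemmas treat peers whose upload bandwidths are at most their targets.

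**Lemma 4.** Suppose that $u_i\le r_i\le c$ for all $i\in Q$ and that $2E(Q)\le c$. Then $Q$ can be served from $c$ by conservative conversions.

*Proof:* Let $B=\{i\in Q:2u_i<r_i\}$, so that $R(B)\le2E(B)$. Start with the other peers as singleton groups, and merge two groups whenever both have $R<c/2$. This produces groups $Y_1,\dots,Y_q$ with $c/2\le R(Y_j)\le c$, and one possibly empty group $G$ with $R(G)<c/2$.

Let $c_0=c$ and $c_j=\min(c,2U(Y_j))$, and number the groups so that $c_1\ge\dots\ge c_q$. Since $R(Y_j)\le c_j\le c_{j-1}$ and $\Lambda(Y_j)=0$, Rule A shows that $Y_j$ converts $c_{j-1}$ into $c_j$. Also $2U(Y_j)=2R(Y_j)-2E(Y_j)\ge c-2E(Y_j)$. Consequently, including when $q=0$,

$$c_q\ge c/2>R(G),\qquad c_q\ge2E(G\cup B)\ge R(B).$$

If $R(G\cup B)\le c_q$, one more level suffices. Otherwise $G$ and $B$ are both nonempty and $R(G\cup B)>2E(G\cup B)$. This inequality is equivalent to

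$$2U(G)+2U(B)>R(G)+R(B).$$

If $2U(G)\ge R(B)$, place $G$ before $B$; by Rule A, $G$ converts $c_q$ into $R(B)$. Otherwise $2U(B)>R(G)$, and $B$ is placed before $G$; by Rule A, $B$ converts $c_q$ into $2U(B)$. Q.E.D.

**Lemma 5.** Suppose that $u_i\le\beta r_i$ for all $i\in Q$, where $0\le\beta\le1/2$. If $c\ge E(Q)+\frac12+\beta$, then $Q$ can be served from $c$.

*Proof:* Assume $R(Q)>c$. Let $L$ be a maximal subset with $R(L)\le c$, and let $P=R(Q\setminus L)$. Maximality gives

$$c-R(L)\le\min(1,P)\le(\tfrac12+\beta)+(\tfrac12-\beta)P.$$

Hence

$$U(L)=R(L)-E(Q)+E(Q\setminus L)\ge R(L)-c+\tfrac12+\beta+(1-\beta)P\ge P/2.$$

By Rule A, $L$ converts $c$ into $2U(L)\ge P$, so $Q\setminus L$ fits in one level. Q.E.D.

The next lemma allows arbitrary upload bandwidths.

**Lemma 6.** If $c\ge\max(2,\,1+E(Q))$, then $Q$ can be served from $c$.

*Proof:* (by induction on $|Q|$) Assume $R(Q)>c$, since otherwise one level suffices. Sort $Q$ by nonincreasing $u_i/r_i$. Let $L$ be the shortest prefix with $R(L)>c-1$ or $R(L)+U(L)\ge c$. Let $k$ be its last peer, $L_0=L\setminus\{k\}$ and $Q'=Q\setminus L$.

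Write $R,U$ for the sums over $L$, write $R_0,U_0$ for the sums over $L_0$, and put $r=r_k$, $u=u_k$. Minimality gives $R_0\le c-1$ and $R_0+U_0<c$. Thus $R\le c$ and $Q'$ is nonempty. With $y=R+1-c$,

$$y\le r\le1,\qquad R\ge1+y,\qquad U_0<1+r-y,\qquad E(Q')\le U-y.\tag{3}$$

Two of the cases below use the inequality

$$y(5-4y)\le1+y,\tag{4}$$

which is equivalent to $(1-2y)^2\ge0$.

*Case 1: $y\le0$ or $u>r$.* It suffices to show that $U\ge1$, that $R+U\ge c$, and that $L$ converts $c$ into $2U$. Indeed, then $2U\ge2$ and $1+E(Q')\le c-R+U\le2U$, so induction applies to $Q'$.

If $y\le0$, the three claims follow from the choice of $L$ and Rule B.

Otherwise $u_i>r_i$ throughout $L$, so $U>R>c-1\ge1$ and $R+U>c$. Take $v_i=2u_i$ and $z_i=\max(r_i,u_i/U)\le u_i$, which satisfy (1). If $U\le2$, then $\sum_i z_i\le U\le c$. If $U>2$, then $z_i\le(r_i+u_i)/2$ on $L_0$ and $z_k\le1$, so $\sum_i z_i\le c/2+1\le c$.

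*Case 2: $y>0$ and $r/2\le u\le r$.* By Lemma 4 and (3), $Q'$ can be served from $c'=\max(1,2(U-y))$. It remains to convert $c$ into $c'$. All peers of $L$ have $2u_i\ge r_i$, so $\Lambda(L)=0$ and $2U\ge R>1$. In particular $c'\le2U$. If $c'\le2$, Rule A applies.

If $c'>2$, use Lemma 3 with $g=c'$. Since $c-R=1-y$, condition (2) becomes $yc'\le W_g$. By (3),

$$W_g\ge R_0+2u\ge1+y+(2u-r),$$

$$c'<2+2r+2u-4y\le5-4y+(2u-r).$$

The condition follows from (4), $y\le1$ and $2u-r\ge0$.

*Case 3: $y>0$ and $u<r/2$.* Put $b=2u/r<1$ and $P=R(Q')$. Every peer of $Q'\cup\{k\}$ has $u_i\le(b/2)r_i$, and $E(Q'\cup\{k\})\le U_0+r-y$.

First suppose that

$$2U_0\ge P+r\qquad\text{or}\qquad U_0\ge r-y+\frac{1+b}{2}.\tag{5}$$

Then $U_0>0$, and $L_0$ converts $c$ into $2U_0$ by Rule B. The set $Q'\cup\{k\}$ can be served from $2U_0$, in one level under the first condition and by Lemma 5 under the second.

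Now suppose that both conditions in (5) fail. By (3),

$$(2-b)P\le2E(Q')\le2(U-y)\le2U_0+b-2y.$$

This gives $P\le2U$, and the failure of (5) gives

$$(1-b)P<1+b-2y,\tag{6}$$

$$(2-b)P<3+2b-4y.\tag{7}$$

It suffices to show that $L$ converts $c$ into $P$. Use Lemma 3 with $g=\max(1,P)$. The ordering gives $W_g\ge bR\ge b(1+y)$, so (2) follows from

$$P\le b(1+y)+\max(1,P)(1-y).\tag{8}$$

If $P\le1$, then (6) gives $P<1+2b-2y$. Averaging these two bounds gives $P\le1+b-y$, which implies (8).

If $P>1$, then (8) reads $yP\le b(1+y)$. There are two ranges of $b$.

- Let $b\ge3/5$. Then $(1-b)(5-4y)\le2$, and so
$$b(2-b)(5-4y)=(5-4y)-(1-b)^2(5-4y)\ge3+2b-4y.$$
By (7), $P\le b(5-4y)$, and (4) gives the claim.
- Let $b<3/5$. Inequality (6) says that $(1-b)(P-1)<2(b-y)$. Thus $y<b$ and $P<1+5(b-y)$, and so
$$b(1+y)-yP>(b-y)(1-5y)+by=5y^2-(1+4b)y+b.$$
The middle expression is nonnegative if $y\le1/5$. Otherwise $1/5<b<3/5$. The discriminant $16b^2-12b+1$ is negative on this interval, so the last expression is positive.

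This proves (8). Q.E.D.

**Theorem 1.** For every admissible vector $r$, some strictly hierarchical network has rates at least $r_i/2$. If $r$ is strongly admissible, this network can be chosen conservative.

*Proof:* Choose the unit so that $S=1$. Then $r_i\le1$, and the set of all peers has $E\le1$. Apply Lemma 6 with $c=2$, and then Lemma 2. If $r$ is strongly admissible, first lower each $u_i$ to $\min(u_i,r_i)$, which preserves $E\le1$. Then use Lemma 4 in place of Lemma 6. Q.E.D.

### B. A Server with Large Bandwidth

Now let $S=m\ge1$ and $r_i\le1$. Algorithm 1 fills levels by the next-fit rule of bin packing [7]. The placement algorithm of [1] also fills levels in turn, but it takes the peers in any order and divides the peer that does not fit. Here that peer moves whole to the next level, and the order controls the resulting waste.

**Algorithm 1: Placement of Undivided Peers**

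1. Sort the peers into a list $Q$ by nonincreasing $u_i/r_i$. Set $c=\mu m$.
2. While $R(Q)>c$, remove the next level $L$ from $Q$ as follows.
   - If the first peer has $u_i>r_i$, take the longest prefix $L$ with $R(L)\le c-1$. Set $c\leftarrow\mu U(L)$ (Rule B).
   - Otherwise, take the longest prefix $L$ with $R(L)\le c$. Set $c\leftarrow\min(\mu U(L),c-\Lambda(L))$ (Rule A).
3. Make the remaining peers the last level.

**Theorem 2.** Let $r$ be admissible with $r_i\le S/m$ for all $i$, where $m\ge1$. Then some strictly hierarchical network has rates at least $r_i/\mu$, where

$$\mu=1+\frac{3+\ln m}{m}.$$

If $r$ is strongly admissible, then 3 can be replaced by 2 and the network can be chosen conservative.

*Proof:* Choose the unit so that $S=m$. If $r$ is strongly admissible, lower each $u_i$ to $\min(u_i,r_i)$ and put $\theta=0$; then Algorithm 1 uses only Rule A. Otherwise put $\theta=1$. Let

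$$\eta=\frac{2+\ln m}{m},\qquad\mu=1+\eta+\frac\theta m.$$

By Theorem 1, it may be assumed that $\mu<2$. By Lemma 2, it suffices to show that Algorithm 1 keeps $c$ positive and never chooses an empty level.

Suppose that it has formed nonempty levels $L_1,\dots,L_J$, with successive values $c_0,\dots,c_J$. The goal is to prove $c_J\ge1$, and $c_J\ge2$ if the next peer has $u_i>r_i$.

*Step 1: A modified list.* Call a Rule A level *capped* if $c_{j-1}-\Lambda(L_j)<\mu U(L_j)$. For the analysis only, delete from each capped level all peers with $\mu u_i>r_i$. These peers have $u_i\le r_i$, so the whole list still has $E\le m$. Then append fictitious peers with $u_i=0$ until $E=m$. The list remains sorted, and the numbers $c_j$ are left unchanged.

From now on, $L_j$ denotes the modified level and $Q_j$ the part of the modified list after it, with $Q_0$ the whole list. Put

$$\rho_j=R(L_j),\qquad t_j=R(Q_j),\qquad E_j=E(Q_j),\qquad\kappa=m/t_0\in(0,1].$$

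The ratio $1-u_i/r_i$ is nondecreasing along the list, so

$$E_j\ge\kappa t_j.\tag{9}$$

Define the waste by $\omega_j=0$ for a capped level and $\omega_j=c_{j-1}-\rho_j$ for any other level. Then $\omega_j<1$ under Rule A and $\omega_j<2$ under Rule B. In every case $c_j=c_{j-1}-\rho_j+\mu U(L_j)-\omega_j$. Equivalently,

$$c_j-\mu E_j=c_{j-1}-\mu E_{j-1}+(\mu-1)\rho_j-\omega_j.\tag{10}$$

*Step 2: A reserve for future waste.* For $0\le t\le t_0$, define

$$h(t)=\frac1{\max(1,\kappa t)},\qquad\Phi(t)=\frac1\kappa+\int_0^th(x)\,dx-\eta t,\qquad F(t)=\mu\kappa t+\Phi(t).$$

Both $\Phi$ and $F$ are concave. Since $\Phi(0)>0$ and $\Phi(t_0)=0$, the function $\Phi$ is nonnegative. Since $\eta\le1$ and $\kappa\le1$,

$$F(t)\ge1/\kappa+\kappa t\ge1+t\qquad(0\le t\le1/\kappa).\tag{11}$$

In particular $F(1/\kappa)\ge2$. Also $F(t_0)=\mu m\ge m+2$, so concavity gives

$$F(t)\ge1+\kappa t\qquad(1/\kappa\le t\le t_0).\tag{12}$$

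The invariant to be proved is

$$c_j\ge\mu E_j+\Phi(t_j)\qquad(0\le j\le J).\tag{13}$$

It has two consequences. First, $c_j\ge F(t_j)\ge1$ by (9), (11) and (12). Second, if the first peer of $Q_j$ has $u_i>r_i$, then so do all earlier peers. In that case $E_j\ge m$, and hence $c_j\ge\mu m\ge m+2$. For $j=J$, these are the required bounds.

*Step 3: Proof of the invariant.* For $j=0$, (13) is an equality. Assume that it holds for $j-1$. Since $h$ is nonincreasing,

$$\Phi(t_{j-1})-\Phi(t_j)\ge\rho_jh(t_{j-1})-\eta\rho_j.$$

By (10), it therefore suffices to check that

$$\omega_j\le\rho_jh(t_{j-1})+\theta\rho_j/m.\tag{14}$$

For a capped level, (14) is immediate.

For any other Rule A level, $t_{j-1}\ge\rho_j>c_{j-1}-1\ge F(t_{j-1})-1$. By (11), this forces $t_{j-1}>1/\kappa$. Then (12) gives $\rho_j>\kappa t_{j-1}=1/h(t_{j-1})$, so the right side of (14) exceeds 1.

For a Rule B level, $\theta=1$ and $\rho_j>c_{j-1}-2\ge m$. Since $h\ge1/m$, the right side of (14) exceeds 2. Q.E.D.

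### C. Consequences for the Weighted Average Download Time

The lower bound of [2] minimizes $\sum_iw_i/r_i$ over admissible vectors. Its minimizer has the water-filling form $r_i=\min(\gamma\sqrt{w_i},d_i,S)$ for a suitable $\gamma$. Applying Theorems 1 and 2 to this vector gives the following.

**Corollary 1.** Let $r$ be the water-filling vector and $m=S/\max_ir_i$. Then

$$\sum_i\frac{w_i}{r_i}\le T\le T_{\rm sh}\le\min\Big(2,\;1+\frac{3+\ln m}{m}\Big)\sum_i\frac{w_i}{r_i}.$$

When the second factor is the smaller one, Algorithm 1 and Lemma 3 compute the levels and all $z_i,v_i$ from $r$ in $O(N\log N)$ arithmetic operations.

The large experiment of [1] has $S=50$ and $d_i\le1.99$, and the rate vector of its lower bound is strongly admissible. Theorem 2 with $m=50/1.99$ gives a conservative network within a factor $1.208$ of that vector, for every peer in every instance. For comparison, the mean WADT ratios reported in [1] for its two placements of undivided peers are $1.210$ and $1.740$.

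## V. Worst-Case Networks

All examples have $N\ge2$ identical peers with download bandwidth $d$ and upload bandwidth $u\le d/2$. The server has bandwidth $S=N(d-u)$.

**Lemma 7.** In such a system, a conservative network gives every peer rate $d$, and a conservative acyclic network gives every peer rate $d-u/N$.

*Proof:* For the first network, arrange the peers in a directed cycle whose links have rate $u$, and let the server send $d-u$ to each peer. Every nonempty proper set of peers receives at least $(d-u)+u$ from outside. The set of all peers receives $S\ge d$. Thus every minimum cut has value $d$.

For the second network, use a path $1\to2\to\dots\to N$ whose links have rate $u$. The server sends $d-u/N$ to peer 1 and $d-u-u/N$ to every other peer, for a total of $S$. In any nonempty set of peers, the peer of smallest index receives $d-u/N$ from outside. Q.E.D.

The lower bounds below compare these conservative networks with all strictly hierarchical networks. Therefore they hold in the models of both [1] and [2].

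### A. A Small Network

**Theorem 3.** $\Pi(1)=2$.

*Proof:* Lemma 1 and Theorem 1 give $\Pi(1)\le2$. Take $N=2$, $d=1$, $u=1/2$ and $S=1$. By Lemma 7, both peers can have rate 1. If they share a level, their rates sum to at most 1. If they are in different levels, the second has rate at most $1/2$. Q.E.D.

### B. Large Networks

The next example forces a waste of one peer's rate at each of about $\log_2m$ levels.

**Theorem 4.** As $m\to\infty$,

$$\Pi(m)\ge1+(1-o(1))\frac{\log_2m}{2m}.$$

*Proof:* Let $k\ge2$, and let $M$ be a positive multiple of $2^k$. Define

$$N=2M-2k-1,\qquad\frac1\lambda=1+\frac{2k-1}{2N},\qquad d=1,\qquad u=\frac\lambda2.$$

Then $S=N(1-\lambda/2)=\lambda(M-1)$. By Lemma 7, every peer can have rate 1.

Suppose that a strictly hierarchical network gives every peer a rate greater than $\lambda$. Let $n_j$ be the size of level $j$, with $n_j=0$ beyond the last level. The server constraint gives $n_1<M-1$. The upload constraints give $n_{j+1}<n_j/2$ whenever $n_{j+1}>0$. Since $2^k$ divides $M$, induction and integrality give

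$$n_j\le M/2^{j-1}-2\qquad(1\le j\le k).$$

Moreover $\sum_{j>k}n_j\le n_k\le M/2^{k-1}-2$. Adding these bounds gives $N\le2M-2k-2$, a contradiction. Hence $\Pi(m)\ge1/\lambda$ whenever $S\ge m$.

For large $m$, take $k=\lfloor\log_2(m/\ln m)\rfloor$, and let $M$ be the least multiple of $2^k$ with $M\ge m+k+1$. Then $S\ge N/2\ge m$, $N=(2+o(1))m$ and $k=(1-o(1))\log_2m$. Q.E.D.

Theorem 4 only forces some peer to be slow. The final example shows that a loss of the same order remains after averaging over all peers.

Let $\nu(N)$ be the least number of terms $\pm2^j$, $j\ge0$, whose sum is $N$. A shortest sum repeats no power, since two terms of equal magnitude merge or cancel. Reitwiesner [8] showed that $N$ has a unique binary expansion with digits in $\{-1,0,1\}$ and no two adjacent nonzero digits, and that this *nonadjacent form* has exactly $\nu(N)$ nonzero digits.

**Theorem 5.** Let $d_i=2$, $u_i=1$, $w_i=1/N$ and $S=N$. For all sufficiently large $N$,

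$$1+\frac{\nu(N)}{4N}\le\frac{T_{\rm sh}}{T}\le1+\frac{2\nu(N)}{N}.$$

*Proof:* By Lemma 7, $T=1/2$. Consider levels of sizes $n_1,\dots,n_K$ with sum $N$. Put $n_0=N$, $n_{K+1}=0$ and $D_j=n_j-2n_{j+1}$ for $0\le j\le K$. Then

$$\sum_jD_j2^j=N,\qquad\sum_jD_j=0.$$

The first identity gives $\sum_j|D_j|\ge\nu(N)$. The second gives

$$\Delta:=\sum_j(-D_j)^+=\frac12\sum_j|D_j|\ge\frac{\nu(N)}2.\tag{15}$$

The rates in level $j$ sum to at most $\min(2n_j,n_{j-1})$, so all rates sum to at most $2N-\Delta$. By convexity, the WADT is at least $N/(2N-\Delta)\ge\frac12(1+\Delta/(2N))$. This proves the lower bound.

For the upper bound, let $N=\sum_{i=0}^K\epsilon_i2^i$ be the nonadjacent form, with $\epsilon_K=1$. Start with the positive integers $n_j=\sum_{i\ge j}\epsilon_i2^{i-j}$. They satisfy $D_j=\epsilon_j$ and $\sum_{j\ge1}n_j=N-\sigma$, where $\sigma=\sum_i\epsilon_i$.

Add $\sigma$ to $n_1$. The sizes now sum to $N$, and $\sum_j|D_j|\le\nu(N)+3|\sigma|\le4\nu(N)$. Thus $\Delta\le2\nu(N)$ by (15). Since $|\sigma|=O(\log N)$, the sizes remain positive and nonincreasing for large $N$.

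Give each peer in level $j$ the target $r_i=\min(2,n_{j-1}/n_j)\in[1,2]$. After a change of unit, Lemma 2 with $\mu=1$, $z_i=r_i$ and $v_i=u_i$ shows that these targets are achieved. Since $1/r_i\le\frac12+\frac12(2-r_i)$ and $\sum_i(2-r_i)=\Delta$, the WADT is at most $\frac12(1+\Delta/N)$. Q.E.D.

**Corollary 2.** As $m\to\infty$,

$$1+(1-o(1))\frac{\log_2m}{16m}\le\Pi_W(m)\le\Pi(m)\le1+\frac{3+\ln m}{m}.$$

*Proof:* The upper bound follows from Lemma 1 and Theorem 2. For the lower bound, put $k=\lfloor\log_4(m/\ln m)\rfloor$. Let $N$ be the least integer with $N\ge2m$ and $N\equiv(4^k-1)/3\pmod{4^k}$. Its nonadjacent form is that of $\lfloor N/4^k\rfloor$ followed by $k$ copies of $01$, so $\nu(N)\ge k$. Since $N=(2+o(1))m$, Theorem 5 gives the claim. Q.E.D.

In both large families, $N=\Theta(m)$, so Lemma 7 gives an acyclic network with slowdown $1+O(1/m)$. The additional logarithm therefore comes from forbidding links that skip levels.

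## VI. Conclusions

This paper bounds the cost of strict hierarchy for static P2P networks with node bandwidth constraints, $u_i\le d_i$, and undivided peers. The worst-case slowdown of a peer is exactly 2. When the server bandwidth is at least $m$ times every rate, the worst-case slowdown is $1+\Theta((\log m)/m)$, both for individual peers and for the WADT. Sorting the peers by the ratio of upload bandwidth to target rate and filling levels in turn achieves this order.

The leading constants remain open. For $\Pi(m)$, the coefficient of $(\ln m)/m$ lies asymptotically between $1/(2\ln2)\approx0.72$ and 1. For the WADT with an arbitrary server, the worst-case ratio lies between $3/2$, given by the two-peer example with equal weights, and 2.
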